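# Exact Linear-Time Process Scheduling for Multicore Systems with Any Fixed Number of Core Types

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study how to finish $N$ independent sequential processes as early as possible on $C$ cores of $K$ types. Each process has its own constant speed on each type, and preemption and migration are free. For two types, Chen and Tsay gave an exact algorithm with running time $O(NC+C^2+(N+C)\log N)$. We give a deterministic exact algorithm that uses $O(N)$ arithmetic operations for every fixed $K$, whatever the number of cores. When $K$ is part of the input, it takes $K^{O(K)}N$ operations, and a variant takes $O(NK^4\log K)+K^{O(K^2)}$. In particular, preemptive makespan on any fixed number of unrelated machines can be minimized in linear time, which to our knowledge had been proved only for two machines. The schedule has at most $2C+O(K^3)$ preemptions, and some instances require $2C+K^2/2-O(K)$.

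## 1. INTRODUCTION

A heterogeneous multicore (HEMC) system combines cores of several types, and processes differ in how much they gain from a faster type. With big and small cores only, this gain is a single number, the scaling factor (SF). Chen and Tsay [1] sort the processes by SF, balance the two core pools, and then trade work between the pools to shorten the longest processes. They obtain the minimum completion time in $O(NC+C^2+(N+C)\log N)$ steps. This bound is $O(N\log N)$ for constant $C$ and quadratic when $C$ is proportional to $N$.

With a third type, one SF order no longer describes the workload. Table 1 gives an example with one core of each type. The optimum completion time is 12.5. In the first half, $P_1,P_2,P_3$ run on the big, small and medium core, respectively. In the second half they run on the small, medium and big core. Process $P_2$ has the highest big-to-small SF, and no process is longer on the small core. Yet no optimum schedule ever gives it the big core, as we verify in Section 3.A.

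| | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| Big | 10 | 15 | 9 |
| Medium | 7 | 12 | 7 |
| Small | 6 | 4 | 4 |

Table 1: Percentage of each process completed per time unit on each core.

We replace the SF order by prices for the core types, and we search for the prices and the completion time together. The search discards processes quickly enough for its total work to be linear. We keep the model of [1]: the processes are independent and sequential, each has a single phase, and preemption and migration cost nothing. Running time counts arithmetic operations, comparisons and memory accesses at unit cost.

**Theorem 1.** *Consider $N$ processes on $C$ cores of $K\ge2$ types, with an arbitrary execution time for each process on each type. A schedule of minimum completion time with at most $2C+K^3+6K^2$ preemptions can be computed deterministically within either of the following bounds:*

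*(a) $K^{O(K)}N$ operations;*

*(b) $O(NK^4\log K)+K^{O(K^2)}$ operations.*

*The hidden constants are absolute. In particular, they do not depend on $C$.*

For fixed $K$ the running time is optimal, since every process must appear in the output. For $K=2$, the theorem replaces the bound of [1] by $O(N)$. With one core per type, it solves the classical problem $Rm\,|\,pmtn\,|\,C_{\max}$ in linear time for every fixed $m$. Theorem 2 in Section 4 shows that the term $2C$ cannot be lowered and that an additive term at least quadratic in $K$ is necessary.

Section 2 reviews earlier work. Section 3 develops the algorithm and proves Theorem 1. Section 4 evaluates its worst-case guarantees, and Section 5 lists the remaining questions.

## 2. RELATED WORK

Our problem is preemptive makespan minimization on unrelated machines. Lawler and Labetoulle [2] reduced it to a linear program (LP) and showed that $O(C^2)$ preemptions suffice. Gonzalez, Lawler and Sahni [3] solved the case of two machines in linear time. The survey [4] suggests, without proof, that linear time should be attainable for every fixed number of machines. For that setting, Jansen and Porkolab [5] gave a linear-time approximation scheme.

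For many cores of two types, the closest results are [1] and the earlier method of Chwa et al. [6], which assigns a workload with given deadlines in $O(N\log N)$ time. Bertout et al. [7] use LP formulations for more types. When all processes have the same speed ratios, McNaughton [8] handles identical cores. Gonzalez and Sahni [9] handle cores of different speeds with $2(C-1)$ preemptions, which is tight.

Our search builds on the prune-and-search method of Megiddo [10]. Zemel [11] and Megiddo and Tamir [12] applied that method to programs whose small blocks are linked by a fixed number of constraints. Near-linear algorithms for more general blocks appear in [13], building on [14]. Testing a *given* completion time is a problem of this form. Minimizing it is not, because the completion time is a variable shared by all blocks. Searching for it with a linear-time test as a black box costs extra logarithmic factors.

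We take from these papers the ideas of pricing the linking constraints, recursing on a hyperplane, and aggregating blocks whose behavior is known. Our additions are a recursion that prunes in the prices and the completion time at once, and the observation that all relevant price hyperplanes fall into $O(K^3)$ one-parameter families. As a result, median selection is the only pruning tool needed, and no general-position assumption is made.

## 3. EXACT OPTIMUM SOLUTIONS

There are $m_k\ge1$ cores of type $k$, for $k=1,\dots,K$, and $C=\sum_k m_k$. Process $P_j$ needs time $T_{jk}\in(0,\infty]$ if it runs entirely on type $k$, and at least one of its times is finite. Its *speed* on type $k$ is $s_{jk}=1/T_{jk}$. We treat waiting as an extra type $0$ of unlimited capacity, with $s_{j0}=0$.

A schedule consists of finitely many runs of processes on cores. No core and no process takes part in two runs at once. The number of *preemptions* is the number of maximal uninterrupted single-core runs minus $N$, so migrations are included.

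A *row of rate $\lambda$* for $P_j$ is a vector $u_j=(u_{j0},\dots,u_{jK})\ge0$ with

$$\sum_{k=0}^K u_{jk}=1,\qquad \sum_{k=0}^K s_{jk}u_{jk}=\lambda .$$

An *allocation* $u$ of rate $\lambda$ consists of one such row for every process. It exists exactly when $0\le\lambda\le\Lambda$, where $\Lambda=\min_j\max_k s_{jk}$. Its *excess* is the vector $e(u)\in\mathbb R^K$ with $e_k(u)=\sum_j u_{jk}-m_k$. We solve the following form of the LP in [2]:

$$\lambda^*=\max\{\lambda:\ \text{some allocation } u \text{ of rate }\lambda\text{ has } e(u)\le0\}.\tag{1}$$

A schedule of length $t$ gives a feasible allocation of rate $1/t$: let $u_{jk}$ be the fraction of the time that $P_j$ spends on type $k$. Hence $\lambda^*>0$, and no schedule is shorter than $1/\lambda^*$. Section 3.D constructs a schedule of exactly this length.

We start with a single process, then consider a region of prices and rates, and finally assemble the general algorithm.

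### A. Running One Process at Given Prices

Let $Y=\{y\in\mathbb R^K_{\ge0}:\sum_k y_k=1\}$ be the set of price vectors, and put $y_0=0$. The *cost* of a row is $\sum_k y_ku_{jk}$.

For types $a,b\in\{0,\dots,K\}$ with $s_{ja}<s_{jb}$, let $u_j^{ab}(\lambda)$ be the vector with entries

$$u_{jb}=\frac{\lambda-s_{ja}}{s_{jb}-s_{ja}},\qquad u_{ja}=1-u_{jb},\tag{2}$$

and zeros elsewhere. It is affine in $\lambda$. For each third type $c$, define

$$\kappa_{jabc}=\frac{s_{jc}-s_{ja}}{s_{jb}-s_{ja}},\qquad g^{\kappa}_{abc}(y)=(y_c-y_a)-\kappa\,(y_b-y_a).\tag{3}$$

The pair $(a,b)$ is *valid* for $P_j$ at $(y,\lambda)$ if $s_{ja}<s_{jb}$, $s_{ja}\le\lambda\le s_{jb}$, and $g_{abc}^{\kappa_{jabc}}(y)\ge0$ for every $c\notin\{a,b\}$.

**Lemma 1.** *At every $(y,\lambda)\in Y\times[0,\Lambda]$, each process has a valid pair. If $(a,b)$ is valid, then $u_j^{ab}(\lambda)$ is a cheapest row of rate $\lambda$.*

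*Proof.* Plot the points $(s_{jk},y_k)$ for $k=0,\dots,K$. The conditions on $g$ say that all points lie on or above the line $f$ through points $a$ and $b$. The horizontal range of the points contains $[0,\Lambda]$, so their lower convex hull has a nonvertical edge whose range contains $\lambda$. Its endpoints form a valid pair.

For a valid pair, every row of rate $\lambda$ costs at least $\sum_k f(s_{jk})u_{jk}=f(\lambda)$. The row (2) costs exactly $f(\lambda)$. ∎

In Table 1, take the unnormalized prices $(2,1,0)$ for the big, medium and small core. The three lines are $(s-6)/2$, $(s-4)/8$ and $(s-5)/2$. Their sum at rate $\lambda$ cannot exceed the total price 3 of the cores, so $\lambda\le8$ percent per time unit. Equality forces $P_2$ to avoid the big core, since $(15-4)/8<2$.

In (3), the process enters $g$ only through one number. We collect these numbers in lists, keeping repetitions. For each ordered triple $(a,b,c)$ of distinct types, a *price list* holds the *keys* $\kappa_{jabc}$ of all processes with $s_{ja}<s_{jb}$. One further list, the *rate list*, holds the keys $s_{jk}$ with $k\ge1$. There are at most $K^3$ lists, and each process has at most $(K^3-K)+K=K^3$ keys.

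A *box* is a set $Q\times[\ell,h]$, where $Q\subseteq Y$ is a nonempty polytope and $0\le\ell\le h\le\Lambda$. Its dimension is at most $K$. Its *center* $(y^\circ,\lambda^\circ)$ consists of the average of the vertices of $Q$ and the midpoint of $[\ell,h]$.

A linear function *cuts* $Q$ if it takes both a positive and a negative value on $Q$. We will use the following fact.

> (∗) A linear function that does not cut $Q$ and is nonnegative at $y^\circ$ is nonnegative on all of $Q$.

Indeed, if it were negative somewhere, it would be nonpositive at all vertices and negative at one, and hence negative at $y^\circ$.

A value $\kappa$ is *live* for the price list $(a,b,c)$ if $g^\kappa_{abc}$ cuts $Q$. A value $s$ is live for the rate list if $\ell<s<h$. A value that is not live in a box is not live in any sub-box.

**Lemma 2.** *If $P_j$ has no live key in a box, then every pair that is valid for $P_j$ at the center is valid throughout the box.*

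*Proof.* The price conditions extend by (∗). The rate condition is immediate if $\ell=h$. Otherwise $\ell<\lambda^\circ<h$, and no speed of $P_j$ lies in $(\ell,h)$. Thus $s_{ja}\le\lambda^\circ\le s_{jb}$ gives $s_{ja}\le\ell$ and $s_{jb}\ge h$. ∎

We *freeze* such a process by fixing one of these pairs. From then on its row is the affine function (2).

### B. Running $N$ Processes in One Box

An allocation $u$ *covers* $Q$ if $y\cdot e(u)\le0$ for all $y\in Q$. Let $r(Q)$ be the largest rate of an allocation that covers $Q$.

The covering allocations form a compact convex set that contains the all-waiting allocation. Their rates therefore fill the interval $[0,r(Q)]$. Also, $r(Y)=\lambda^*$, and $r(Q')\ge r(Q)$ whenever $Q'\subseteq Q$.

To *solve* the box $Q\times[\ell,h]$ means:

- report failure if $r(Q)<\ell$;
- otherwise, return an allocation of rate $\min\{h,r(Q)\}$ that covers $Q$.

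Solving $Y\times[0,\Lambda]$ solves (1). We give three ways to solve a box. The second relies on the following lemma.

**Lemma 3.** *Let $g$ cut $Q$, and let $Q^0,Q^+,Q^-$ be the parts of $Q$ where $g=0$, $g\ge0$ and $g\le0$, respectively.*

*(i) An allocation that covers $Q^0$ covers $Q^+$ or $Q^-$.*

*(ii) If $u$ covers $Q^-$ and $u'$ covers $Q^+$, then $(1-\theta)u+\theta u'$ covers $Q$ for some $\theta\in[0,1]$.*

*Proof.* (i) Otherwise $y\cdot e(u)$ is positive at a point of $Q^+$ and at a point of $Q^-$. It is then positive on the segment between them, which meets $Q^0$.

(ii) The convex set $\{(y\cdot e(u),\,y\cdot e(u')):y\in Q\}$ misses the open positive quadrant. Separating the two sets gives a nonzero vector $(w,w')\ge0$ with $w\,y\cdot e(u)+w'\,y\cdot e(u')\le0$ on $Q$. Take $\theta=w'/(w+w')$. ∎

A suitable $\theta$ is found by intersecting one linear inequality in $\theta$ for each vertex of $Q$.

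*Direct solution.* Suppose that every process is frozen. The rows (2) form an allocation $u(\lambda)$ whose excess is $\alpha+\lambda\beta$ for fixed vectors $\alpha,\beta$. By Lemmas 1 and 2, for every $(y,\lambda)$ in the box, $u(\lambda)$ minimizes $y\cdot e$ among the allocations of rate $\lambda$. So if any allocation of rate $\lambda\in[\ell,h]$ covers $Q$, then $u(\lambda)$ does. We take the largest $\lambda\in[\ell,h]$ with $y\cdot(\alpha+\lambda\beta)\le0$ at every vertex $y$ of $Q$, and report failure if there is none.

*Price split.* Let $g$ cut $Q$. First solve $Q^0\times[\ell,h]$. If this succeeds, the returned allocation covers one half of $Q$ by Lemma 3(i), say $Q^-$. Then solve the other half, $Q^+\times[\ell,h]$.

If either call fails, then $r(Q)<\ell$, and we report failure. Otherwise, combine the two allocations by Lemma 3(ii). Both have rates in $[\ell,h]$ that are at least $\min\{h,r(Q)\}$, and so does their combination. The combination covers $Q$, so its rate is also at most $r(Q)$. It therefore solves the box.

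*Rate split.* Let $\ell<\mu<h$. First solve $Q\times[\mu,\mu]$. If this succeeds, then $r(Q)\ge\mu$, and we return the answer for $Q\times[\mu,h]$. If it fails, then $r(Q)<\mu$, and we return the answer for $Q\times[\ell,\mu]$.

Each split makes at most two calls, both on sub-boxes. We call the first one *flat*, because its box has smaller dimension. Any chain of nested calls contains at most $K$ flat calls.

### C. Running $N$ Processes on $K$ Core Types

A box is *ordered* if no difference $y_a-y_b$ cuts $Q$. Sub-boxes of an ordered box are ordered. In an ordered box, $g^\kappa_{abc}(y)$ is monotone in $\kappa$, in the same direction for all $y\in Q$.

A call receives a box, a list $A$ of *active* processes, and vectors $\alpha,\beta$. All processes outside $A$ have already been frozen, and $\alpha+\lambda\beta$ is their total load on types $1,\dots,K$ minus $(m_1,\dots,m_K)$. The first call has the box $Y\times[0,\Lambda]$, and all processes are active. Each call proceeds as follows.

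1. If the box is not ordered, solve it by a price split along some $y_a-y_b$ that cuts $Q$.
2. Otherwise, find the live keys of the processes in $A$. Freeze each process that has none, remove it from $A$, and add its row (2) to $\alpha,\beta$.
3. If $A$ is now empty, use the direct solution.
4. Otherwise, choose a list with the most live keys and select a median of those keys in linear time [15]. For a price list with median $\kappa$, make a price split along $g^\kappa_{abc}$. For the rate list with median $\mu$, make a rate split at $\mu$.

A successful call returns a rate $\rho$, an excess vector, and explicit rows only for the processes it received as active. Every other process is understood to have the row $u_j^{ab}(\rho)$ of its frozen pair. This convention survives convex combination, because (2) is affine in the rate. The rows of processes frozen in Step 2 are written out when that call returns. Thus a call never touches a process that was frozen before it began.

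**Lemma 4.** *Let $\gamma=1/(2K^3)$. If a box has $n$ live keys in Step 4, then each box called from it has at most $(1-\gamma)n$ live keys.*

*Proof.* The chosen list has at least $n/K^3$ live keys. Suppose it is a price list with median $\kappa$. On each called box, $g^\kappa_{abc}\ge0$ or $g^\kappa_{abc}\le0$ holds throughout. By monotonicity, the same inequality holds either for all keys at most $\kappa$ or for all keys at least $\kappa$. So at least half of the live keys of that list cease to be live.

For the rate list, either all keys at most $\mu$ or all keys at least $\mu$ cease to be live, with the same conclusion. ∎

The recursion therefore terminates. By Section 3.B it returns an optimum solution of (1).

### D. Turning the Allocation into a Schedule

A *timeline* for a row $u_j$ is a partition of $[0,1)$ into intervals, each marked either as waiting or with a core, such that type $k$ receives total length $u_{jk}$. An interval marked with a core is *busy*. We construct timelines in which no core is used twice at once. Stretching them by $1/\lambda^*$ gives an optimum schedule.

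**Lemma 5.** *From an allocation $u$ with $e(u)\le0$, such timelines can be built in $O(K^4N)+K^{O(1)}$ operations, with at most $N+2C+K^3+6K^2$ busy intervals. The rows may be changed, but the rate is preserved.*

*Proof.* We reduce the allocation to $O(K^2)$ rows, schedule those, and undo the reduction.

*Step 1: few rows use more than two types.* This is the standard passage to a basic solution, done incrementally. Insert the rows with at least three positive entries into a pool, one at a time. Suppose the pool has $p$ rows and $2p+X$ positive entries.

While $X>K$, look for a perturbation of these entries that preserves the sum and rate of each row and the $K$ loads. There are $2p+K$ homogeneous equations in more unknowns, so a nonzero solution exists. It has a negative entry, since its row sums are zero. Move along it until an entry vanishes, and remove from the pool any row left with at most two positive entries. This decreases $X$.

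An insertion increases $X$ by at most $K-1$, and $p\le X$. Hence there are at most $KN$ moves. Each solves a system of size $O(K)$ in $O(K^3)$ operations. At the end the pool has at most $3K$ positive entries.

*Step 2: merging.* Assign each row outside the pool to a pair $\{a,b\}\subseteq\{0,\dots,K\}$ containing its support. Take two rows $v,v'$ assigned to the same pair. Their entries sum to 2, so we may name the types so that $v_a+v'_a\ge1$. Replace them by one row $v''$ with

$$v''_a=v_a+v'_a-1,\qquad v''_b=v_b+v'_b .$$

If $a\ne0$, reserve one core of type $a$ for this merge. One is available because the load on type $a$ was at least 1. That load falls by 1, so the remaining rows still fit the remaining cores.

Within each pair, merge the accumulated row with the next original row until only one row is left. Together with the pool, this leaves $n'$ rows with at most $K(K+1)+3K$ positive entries.

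*Step 3: scheduling the remaining rows.* We use a matching decomposition as in [2], changing the matching along one cycle at a time. For each type $k\ge1$, add at most one dummy row supported on $\{0,k\}$ to round its load up to an integer. All column sums $n_0,\dots,n_K$ are now integers, and the remaining cores still suffice. There are $E\le K^2+6K$ positive entries.

At time $t<1$, let $R$ be the matrix of amounts not yet served. We maintain row sums $1-t$ and column sums $(1-t)n_k$. An *assignment* sends each row to a type, with exactly $n_k$ rows sent to type $k$. The matrix $R/(1-t)$ is a fractional assignment. By the integrality of bipartite flows, some assignment uses only positive entries of $R$, and we can find it in $K^{O(1)}$ operations.

Start with such an assignment $\sigma$, giving distinct cores to the rows that are not waiting. Run it until an entry in use reaches zero. If $t<1$, repair each row $i$ with $R_{i,\sigma(i)}=0$ as follows.

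Compute an assignment $\sigma'$ that uses only positive entries. Draw an arc $\sigma(i')\to\sigma'(i')$ for each row $i'$ on which the two assignments differ. Every type has equal indegree and outdegree, so the arc of $i$ lies on a simple directed cycle. Switch the rows of this cycle to $\sigma'$. Each row entering a type $k\ge1$ takes the core just vacated there.

A repair starts at most $K$ new busy intervals and moves rows only to positive entries. Each entry therefore causes at most one repair. After the repairs, we resume running. At $t=1$ we have $R=0$. Discarding the dummy rows leaves at most $n'+KE$ busy intervals.

*Step 4: undoing the merges.* Undo them in reverse order. Suppose $v''$ came from the accumulated row $v$ and the original row $v'$. Scan the timeline of $v''$ backwards to a time $\tau$ such that it spends exactly $v'_b$ on type $b$ during $[\tau,1)$.

Give the part before $\tau$ to $v$ and the part after $\tau$ to $v'$. Put $v'$ on the reserved core before $\tau$, and put $v$ on it after $\tau$. If $a=0$, they wait during these periods instead. Both rows receive their required amounts, and no conflict arises.

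Cutting at $\tau$ adds at most one busy interval, and a reserved core adds at most two. There are $N-n'$ merges and at most $C$ reserved cores. The total is therefore at most

$$n'+KE+(N-n')+2C\le N+2C+K^3+6K^2 .$$

Scanned intervals pass to an original row and are never scanned again. Keeping timelines as linked lists makes Step 4 take $O(N)+K^{O(1)}$ operations. Cores are named by type and index, so unused cores are never enumerated. ∎

This proves the preemption bound of Theorem 1. The construction fits within both time bounds.

### E. Time Complexity

We first bound the work inside one call. Each difference $y_a-y_b$ is used at most once along a chain of calls, and we keep all these constraints. Once the box is ordered, the constraints $g^\kappa_{abc}\ge0$ from one list are nested, as are the constraints $g^\kappa_{abc}\le0$. We keep only the strongest of each kind.

Thus $Q$ is always described by $O(K^3)$ inequalities in $K$ variables, and its vertices can be enumerated in $K^{O(K)}$ operations. All liveness and covering tests are evaluations at these vertices. Excluding its recursive calls, a call therefore costs $K^{O(K)}(1+|A|)$.

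Next, consider a recursion tree of depth at most $D$. A leaf is determined by the positions of the at most $K$ flat calls on its path. The number of nodes is therefore at most

$$(D+1)\sum_{i=0}^K\binom Di\le(D+1)^{K+1}.\tag{4}$$

**Lemma 6.** *A call on an ordered box with active list $A$ takes $K^{O(K)}(1+|A|)$ operations, including all recursive calls.*

*Proof.* The box has $n\le K^3|A|$ live keys. At depth $t$ below it, at most $\binom ti$ calls have exactly $i$ flat calls on their path. By Lemma 4, each has at most $(1-\gamma)^tn$ live keys. Summed over all calls, the number of live keys is at most

$$n\sum_{i=0}^K\sum_{t\ge0}\binom ti(1-\gamma)^t
=n\sum_{i=0}^K\frac{(1-\gamma)^i}{\gamma^{i+1}}
\le (K+1)(2K^3)^{K+1}\,n .$$

Every process passed to a child has a live key in the parent. A parent has at least one live key and at most two children. Charging the work of each child to the live keys of its parent proves the lemma. ∎

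The splits in Step 1 of the algorithm have depth at most $K^2$. By (4), they make $K^{O(K)}$ calls. Applying Lemma 6 at each ordered box where they end gives $K^{O(K)}N$ operations in total. This proves Theorem 1(a).

### F. A Polynomial Coefficient of $N$

To prove Theorem 1(b), we group similar processes once and then freeze whole groups. Let $q$ be a power of two, to be chosen below.

*Grouping.* In each list, select a median value as a *marker*. Recurse on the strictly smaller and the strictly larger keys, for $\log_2q$ levels in total. This gives fewer than $q$ markers per list. They divide the real line into *slots*, namely the markers themselves and the open *gaps* that remain. Each gap contains at most a $1/q$ fraction of its list. This step takes $O(K^3(N\log q+q))$ operations and finds the slot of every key.

Two processes are in the same *class* if all differences $s_{jb}-s_{ja}$ have the same signs for both, and all corresponding keys lie in the same slots. Radix sorting finds the classes in $O(K^3(N+q))$ operations.

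There are few classes. Comparing $\kappa_{jabc}$ with a marker $\tau$ tests the sign of

$$(s_{jc}-s_{ja})-\tau(s_{jb}-s_{ja}).$$

So a class is determined by the signs of $H\le K^3q$ affine functions of the speed vector in $\mathbb R^K$. The maximum number $F(H,K)$ of such sign patterns satisfies $F(H,K)\le F(H-1,K)+2F(H-1,K-1)$, since each pattern that a new hyperplane splits occurs on that hyperplane. By induction, $F(H,K)\le(2H+1)^K$. There are thus at most $(2K^3q+1)^K$ classes.

For each class, store its size. For each of its pairs with $s_{ja}<s_{jb}$, also store

$$\sum_j\frac1{s_{jb}-s_{ja}}\qquad\text{and}\qquad\sum_j\frac{s_{ja}}{s_{jb}-s_{ja}},$$

summed over the class. These numbers take $O(K^2N)$ operations to compute, and they give the total of the rows (2) over the class.

*Searching on markers.* Order the box as before. Then, while some list has a live marker, split at a median live marker of that list. As in Lemma 4, each split at least halves the number of live markers in its list. Hence this upper part of the recursion has depth at most

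$$D=K^2+K^3\log_2q .$$

It ends in *terminal* boxes, which are ordered and have no live marker. Upper calls pass back only a rate and an excess vector, and they record the weights $\theta$ of their combinations.

Fix a terminal box with center $(y^\circ,\lambda^\circ)$. The *critical value* of the rate list is $\lambda^\circ$. For a price list with $y_a^\circ\ne y_b^\circ$, it is the unique $\kappa^\circ$ with $g_{abc}^{\kappa^\circ}(y^\circ)=0$. Other price lists have no critical value.

A process is *critical* if one of its keys lies in a gap containing the critical value of its list. This depends only on its class. At most $K^3N/q$ processes are critical.

**Lemma 7.** *In a terminal box, a noncritical process has no live key. A pair that is valid for it at the center is valid there for its entire class.*

*Proof.* Consider its key $\kappa$ in a price list $(a,b,c)$. If $y_a^\circ=y_b^\circ$, then $y_a=y_b$ on $Q$ by (∗). Hence $g^\kappa_{abc}=y_c-y_a$ on $Q$. This function does not cut $Q$ and does not depend on $\kappa$.

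Otherwise, some marker $\tau$ lies between $\kappa$ and $\kappa^\circ$, possibly equal to one of them. By monotonicity, either

$$g^\tau_{abc}(y^\circ)\ge0\quad\text{and}\quad g^\kappa_{abc}\ge g^\tau_{abc}\ \text{ on }Q,$$

or both inequalities are reversed. Since $\tau$ is not live, (∗) shows that $g^\kappa_{abc}$ does not cut $Q$. Moreover, the sign of $g^\kappa_{abc}(y^\circ)$ depends only on how $\kappa$ compares with $\kappa^\circ$. This comparison is constant on the slot of $\kappa$.

Now consider a rate key $s$. Some marker lies between $s$ and $\lambda^\circ$, again allowing equality. If $s$ were live, that marker would be live too. The comparison of $s$ with $\lambda^\circ$ is constant on the slot of $s$.

Thus no key is live, and every condition for validity at the center has the same outcome throughout the class. ∎

At a terminal box, we choose a valid pair for one member of each noncritical class and freeze the whole class with it. Lemmas 2 and 7 justify this. We obtain $\alpha,\beta$ from the stored sums and run the algorithm of Section 3.C with only the critical processes active.

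By (4) and Lemma 6, the whole search costs at most

$$(D+1)^{K+1}\,K^{O(K)}\left(\frac Nq+q^K\right).\tag{5}$$

Let $q$ be the least power of two that is at least $K^{\eta K}$, for a constant $\eta\ge1$. Then $D=O(\eta K^4\log K)$. The factor before the last parenthesis in (5) is at most $\eta^{K+1}K^{\eta_0K}$, where $\eta_0$ is an absolute constant independent of $\eta$.

Choose $\eta$ with $\eta^2\le2^{\eta-\eta_0}$. The factor is then at most $K^{\eta K}\le q$ for all $K\ge2$. So (5) is $O(N)+K^{O(K^2)}$, and grouping costs $O(NK^4\log K)+K^{O(K)}$.

*Recovering the rows.* The final allocation is a convex combination of the allocations returned at terminal boxes. The recorded values of $\theta$ determine the weight $\omega_B$ of each terminal box $B$. Let $\rho_B$ be its rate when $\omega_B>0$.

First add up the explicit rows of the critical processes with these weights. Then, for each class and pair $(a,b)$, compute $W=\sum\omega_B$ and $Z=\sum\omega_B\rho_B$ over the terminal boxes of positive weight at which the class was frozen with that pair. Both computations fit within (5).

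Since (2) is affine, these boxes together contribute $W\,u_j^{ab}(Z/W)$ to the row of each member $P_j$ whenever $W>0$. Adding these contributions takes $O(K^2)$ operations per process. Lemma 5 now completes the proof of Theorem 1(b). ∎

## 4. WORST-CASE EVALUATION

Our evaluation is analytical. We have not implemented the algorithm and make no claim about its constants in practice.

### A. Running Time

Table 2 compares Theorem 1 with the closest earlier algorithms.

| Method | Platform | Answer | Operations |
|---|---|---|---|
| [3] | two cores | optimum | $O(N)$ |
| [5] | fixed number of cores | within $1+\varepsilon$, for fixed $\varepsilon$ | $O(N)$ |
| [6] | two types | assignment for given deadlines | $O(N\log N)$ |
| [1] | two types | optimum | $O(NC+C^2+(N+C)\log N)$ |
| Theorem 1 | fixed number of types, any $C$ | optimum | $O(N)$ |

Table 2: Guarantees for scheduling with free preemption and migration.

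Bound (a) also keeps the number of operations polynomial in $N$ for up to $O(\log N/\log\log N)$ types.

### B. Number of Preemptions

The next theorem shows that the preemption count of Theorem 1 is optimal up to the additive term in $K$. For $K=2$ it gives $2(C-1)$, the value known from [9].

**Theorem 2.** *For every $K\ge2$ and every even $C\ge K^2/2$, there is an instance with $K$ types and $C$ cores, with infinite execution times allowed, in which every optimum schedule has at least*

$$2C+2\lfloor K^2/4\rfloor-4K+4$$

*preemptions.*

*Proof.* Call $\lfloor K/2\rfloor$ of the types *fast* and the others *slow*. Join every fast type to every slow type by a positive even number of parallel edges, using $C$ edges in total. Give each type half as many cores as its degree. There are then $C/2$ fast cores and $C/2$ slow cores.

Let $V\subseteq\mathbb R^C$ consist of the edge vectors whose entries sum to zero at every type. The graph is connected and bipartite, so $\dim V=C-K+1$.

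Choose a rational point $x\in(\tfrac12\mathbf 1+V)\cap(0,1)^C$ outside all sets $z+U$, where $z\in\{0,1\}^C$ and $U$ is a proper subspace of $V$ spanned by vectors with entries in $\{0,\pm1\}$. This is possible because there are finitely many such sets, each of dimension less than $\dim V$.

Edge $j$ becomes a process with $1+x_j$ units of work. It performs two units per time unit on its fast endpoint and one unit on its slow endpoint. It cannot run elsewhere.

Giving it the shares $x_j$ and $1-x_j$ on these two types is a feasible allocation of rate 1. The total work is $3C/2$, which equals the platform's capacity per time unit. Hence the optimum length is 1. In every optimum schedule all cores are always busy, so all $C$ processes are always running. Process $j$ must then spend exactly $x_j$ on its fast type.

Let $z(t)\in\{0,1\}^C$ indicate which processes are on their fast types at time $t$. At each switching time, direct every process that changes type from its old type to its new one. These arcs decompose into simple directed cycles, because every type remains fully occupied. Each arc is a preemption.

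Give each cycle the vector with entry $+1$ on moves to a fast type and $-1$ on moves to a slow type. These vectors lie in $V$, and each jump of $z$ is a sum of them. Since $x=\int_0^1z(t)\,dt$, the vector $x-z(0)$ lies in their span. By the choice of $x$, they span all of $V$. Choose $C-K+1$ of these cycles that form a basis.

Summing coordinates over parallel edges maps $V$ onto the corresponding space of the simple complete bipartite graph. That space has dimension $\lfloor K^2/4\rfloor-K+1$. Cycles of length two map to zero, so at least this many basis cycles have length at least four. The basis cycles therefore account for at least

$$2(C-K+1)+2\bigl(\lfloor K^2/4\rfloor-K+1\bigr)$$

preemptions. ∎

## 5. CONCLUSIONS AND FUTURE WORK

For single-phase processes with free migration, an optimum HEMC schedule can be computed in linear time on any fixed number of core types, regardless of the number of cores. It needs two preemptions per core, plus a term that depends only on the number of types.

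The worst-case size of that term remains open between order $K^2$ and order $K^3$. We also do not know whether the two time bounds can be combined into $K^{O(1)}N+K^{O(K)}$. Processes with several phases and migrations with nonzero cost lie outside our model and would need further ideas.
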